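# Half-space depth discrepancy between finitely supported distributions: a Fibonacci bound that is sharp in dimension four and above

Claude

*Autonomous unpublished manuscript*

*Abstract:* A finitely supported distribution is determined by its half-space depth, and this fact is used to justify depth-based plots and tests. This article shows that the determination can be exponentially unstable. If two finitely supported distributions on $\mathbb R^d$ differ at no more than $k$ points, their total variation distance is at most $f_{k+1}-1$ times the uniform distance between their depths, where $f_j$ is the $j$th Fibonacci number. For $d\ge4$ and every $k\ge2$, equality is attained by distributions with $O(k)$ atoms. If the depths are compared only at the atoms, equality is attained for every $d\ge2$. For the uniform distance in the plane and $k\ge4$, the best constant lies between $2^{(k-3)/8}$ and $3\cdot2^{k/2}$. As a consequence, at suitable null distributions with $O(k)$ atoms in any dimension $d\ge2$, the Kolmogorov–Smirnov and Cramér–von Mises tests based on exact depth have limiting power close to their level against contiguous alternatives whose local parameter is exponentially large in $k$.

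## 1. Introduction

Multivariate observations such as ratings or rounded measurements often take finitely many values. One way to compare their distributions is through the half-space depth of Tukey (1975). The depth-depth plot of Liu, Parelius and Singh (1999) does this graphically. Guha Niyogi and Dhar (2023, 2026) plot the difference of two depth functions, which they call the data-depth discrepancy (DDD), and build Kolmogorov–Smirnov (KS) and Cramér–von Mises (CvM) tests from it.

In symbols, let $D_F$ be the depth of a distribution $F$ on $\mathbb R^d$. Their procedures replace the hypothesis $F=G$ by $D_F=D_G$, and the uniform consistency theorems of the 2023 paper measure an alternative by $\sup_x|D_F(x)-D_G(x)|$. To turn such a theorem into a guarantee about the distributions themselves, one needs a lower bound on this supremum. Finitely supported distributions are one of the two classes for which Guha Niyogi and Dhar invoke a characterization theorem, and we look for the best bound in that class.

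Struyf and Rousseeuw (1999) proved that depth determines an empirical distribution. Koshevoy (2002), Hassairi and Regaieg (2007) and Cuesta-Albertos and Nieto-Reyes (2008) treated weighted atoms, and Laketa and Nagy (2021) gave a reconstruction algorithm. These results concern exact equality of depths. In the other direction, Nagy (2021) found distinct continuous distributions with the same depth. Discretizing his example rules out a bound that is independent of the number of atoms, but does not reveal the order of growth. We know of no earlier sharp bound, and of no earlier example of exponential instability.

This article makes four contributions, all for finitely supported distributions that differ at no more than $k$ points. First, we bound the total variation distance by $f_{k+1}-1$ times the largest discrepancy at those points. Second, we show that this constant is exact for $d\ge4$, even if the discrepancy is inspected on all of $\mathbb R^d$. It is exact for $d\ge2$ if the discrepancy is inspected only at the atoms, as in the two-sample DDD plot. Third, for the uniform distance we show that the constant in the plane is exponential with a strictly smaller base, and that it is at most $k$ for atoms in general position. Fourth, for $d\ge4$ we determine the worst-case local detection boundary of the depth-based KS tests up to a factor of order $k^2$. The lower bound also holds for the CvM tests, for every $d\ge2$.

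Section 2 fixes notation. Section 3 describes the discrepancy and the tests, and poses two problems. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the supplementary material that follows the references.

## 2. Some preliminaries

For a finitely supported measure $F$ on $\mathbb R^d$, the half-space depth is
$$D_F(x)=\min\{F(H): H\text{ is a closed half-space containing }x\}.$$
A half-space attaining the minimum is called *$F$-minimal at $x$*. If $H$ is $F$-minimal and $H'$ is $G$-minimal at $x$, then $D_G(x)\le G(H)$ and $D_F(x)\le F(H')$. Hence
$$(F-G)(H)\le D_F(x)-D_G(x)\le (F-G)(H').\tag{2.1}$$

If $F$ is carried by a linear subspace, its depth vanishes off the subspace and equals the lower-dimensional depth on it. An example in one dimension is therefore an example in all higher dimensions.

We write $H^\circ$ and $\partial H$ for the interior and boundary of $H$, and $\mathrm{TV}(F,G)=\frac12\sum_x|F\{x\}-G\{x\}|$. A set is in *general position* if any $d+1$ or fewer of its points are affinely independent. The Fibonacci numbers are $f_1=f_2=1$ and $f_{j+2}=f_{j+1}+f_j$. They grow like $\varphi^j$, where $\varphi=(1+\sqrt5)/2$.

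## 3. Data-depth discrepancy and the tests under study

### 3.1 Data-depth discrepancy

The discrepancy is $\mathrm{DDD}(x;F,G)=D_F(x)-D_G(x)$. Its use for discrete data rests on the following result.

**Proposition 1** (Koshevoy, 2002; Laketa and Nagy, 2021). *If $F$ and $G$ are finitely supported distributions and $\mathrm{DDD}(x;F,G)=0$ for all $x\in\mathbb R^d$, then $F=G$.*

Let $\|\mathrm{DDD}\|_\infty$ be the supremum of $|\mathrm{DDD}(x;F,G)|$ over $\mathbb R^d$, and let $\|\mathrm{DDD}\|_{\rm at}$ be its maximum over the atoms of $F+G$. The second quantity is the relevant one for a plot or statistic evaluated at the pooled observations.

**Problem 1.** What are the smallest constants $C_d(k)$ and $C_d^{\rm at}(k)$ such that
$$\mathrm{TV}(F,G)\le C_d(k)\,\|\mathrm{DDD}\|_\infty,\qquad \mathrm{TV}(F,G)\le C^{\rm at}_d(k)\,\|\mathrm{DDD}\|_{\rm at}$$
for all finitely supported distributions on $\mathbb R^d$ with $F\{x\}\ne G\{x\}$ for at most $k$ points $x$?

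### 3.2 Associated tests

Let $\hat F_n$ and $\hat G_m$ be the empirical distributions of independent random samples from $F$ and $G$. For the hypothesis $F=F_0$, the statistics of Guha Niyogi and Dhar are
$$T^{\rm KS}=\sqrt n\,\sup_x|D_{\hat F_n}(x)-D_{F_0}(x)|,\qquad T^{\rm CvM}=n\int(D_{\hat F_n}-D_{F_0})^2\,dF_0 .$$
Each test rejects when its statistic exceeds the $(1-\alpha)$-quantile under $F_0$, where $\alpha\in(0,1)$.

For the hypothesis $F=G$, one replaces $D_{F_0}$ by $D_{\hat G_m}$, the factor $n$ by $n+m$, and the integrating measure by the pooled empirical distribution. The critical value is the $(1-\alpha)$-quantile under the pooled bootstrap (2023) or under permutation of the labels (2026). We assume $n/(n+m)\to\lambda\in(0,1)$. All four tests are taken with exact depths and exact quantiles.

**Problem 2.** How far from a finitely supported null, in total variation, must a contiguous alternative be for these tests to detect it?

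## 4. Main results

### 4.1 Sharp bounds for the discrepancy

Theorem 1 is a quantitative form of Proposition 1. It does not involve the dimension or the number of atoms on which $F$ and $G$ agree.

**Theorem 1.** *Let $F\neq G$ be finitely supported distributions on $\mathbb R^d$, and suppose that $S=\{x:F\{x\}\ne G\{x\}\}$ has at most $k$ points. Then*
$$\mathrm{TV}(F,G)\le(f_{k+1}-1)\max_{x\in S}|\mathrm{DDD}(x;F,G)|.$$

Our main result is that this bound cannot be improved.

**Theorem 2.** *Consider any of the following cases:*

- *(a) $d\ge4$, $k\ge2$, $\Lambda=f_{k+1}-1$ and $\|\cdot\|=\|\cdot\|_\infty$;*
- *(b) $d\ge2$, $k\ge2$, $\Lambda=f_{k+1}-1$ and $\|\cdot\|=\|\cdot\|_{\rm at}$;*
- *(c) $d\ge2$, $k\ge4$, $\Lambda=2^{(k-3)/8}$ and $\|\cdot\|=\|\cdot\|_\infty$.*

*There are distributions $F$ and $G$ on $\mathbb R^d$, with at most $Ck$ atoms and differing at no more than $k$ points, such that*
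$$\mathrm{TV}(F,G)\ge\frac1{Ck^2}\qquad\text{and}\qquad\|\mathrm{DDD}\|\le\frac{\mathrm{TV}(F,G)}{\Lambda}.$$
*Here $C$ is an absolute constant. In particular, for every $k\ge2$,*
$$C_d(k)=f_{k+1}-1\quad(d\ge4),\qquad C_d^{\rm at}(k)=f_{k+1}-1\quad(d\ge2).$$

*Remark 1.* The two distributions are polynomially far apart, while their depths are exponentially close. For $k=50$, the ratio in cases (a) and (b) exceeds $2\times10^{10}$. In those cases the masses of $F-G$, apart from the last, are proportional to $1,-2,3,-5,8,\dots$. The minimal half-space at each of these atoms also contains all earlier atoms of the opposite sign, which cancel it up to one unit. The main difficulty in case (a) is to obtain such a cancellation at every other point of the space.

The next theorem shows that case (a) needs both a restriction on the dimension and atoms in special position.

**Theorem 3.** *Let $F$ and $G$ be finitely supported distributions on $\mathbb R^d$ that differ at no more than $k$ points.*

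- *(i) If $d=2$, then $\mathrm{TV}(F,G)\le3(2^{k/2}-1)\|\mathrm{DDD}\|_\infty$.*
- *(ii) If the atoms of $F+G$ are in general position, as they always are for $d=1$, then $\mathrm{TV}(F,G)\le k\|\mathrm{DDD}\|_\infty$.*

*Remark 2.* Thus $C_d(k)$ is at most linear on the line. In the plane it is exponential, with growth rate between $2^{1/8}$ and $\sqrt2$. From dimension four on, its growth rate is exactly $\varphi$.

### 4.2 Asymptotic local power

Let $F_0$ be finitely supported. A *$k$-point direction* is a signed measure $\zeta$ on at most $k$ atoms of $F_0$ whose positive and negative parts both have mass one. For $\gamma>0$, the one-sample and two-sample alternatives are, respectively,
$$F=F_0+\frac{\gamma\zeta}{\sqrt n}\qquad\text{and}\qquad F=F_0,\quad G=F_0+\frac{\gamma\zeta}{\sqrt{n+m}}.\tag{4.1}$$
These are mixtures of $F_0$ with a fixed distribution, as in Guha Niyogi and Dhar (2023), parametrized so that $\gamma$ is the rescaled total variation distance. Limits are taken as the sample sizes grow, with $k$, $F_0$, $\zeta$ and $\gamma$ fixed.

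**Theorem 4.** *Let $\beta_n$ denote the power of a test under (4.1).*

*(i) For every finitely supported $F_0$ and every $k$-point direction, both KS tests satisfy*
$$\liminf\beta_n\ge1-C_1f_{k+1}/\gamma,$$
*where $C_1$ depends only on $d$, $\alpha$ and $\lambda$.*

*(ii) In each case of Theorem 2, there are an $F_0$ with at most $Ck$ atoms and a $k$-point direction for which the limiting size is $\alpha$ and, for all $\gamma>0$,*
$$\limsup\beta_n\le\alpha+C_2k^2\gamma/\Lambda,$$
*where $C_2$ depends only on $\alpha$. In cases (a) and (c), this holds for all four tests. In case (b), it holds for the CvM tests, and for the KS tests with the supremum restricted to the atoms of $F_0$.*

*Remark 3.* For fixed $d\ge4$, the KS tests detect every $k$-point direction when $\gamma\gg\varphi^k$. All four tests can have limiting power at most $\alpha+o(1)$ when $\gamma\ll\varphi^k/k^2$. On the same examples, Pearson's chi-square goodness-of-fit test has $O(k)$ degrees of freedom and noncentrality $\gamma^2\sum_x\zeta\{x\}^2/F_0\{x\}\ge4\gamma^2$, so it needs only $\gamma\gg k^{1/4}$.

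## 5. Conclusion

For finitely supported distributions that differ at no more than $k$ points, passing from depth distance to total variation costs exactly $f_{k+1}-1$ in the worst case when $d\ge4$. The same exponential loss appears in the local power of the depth-based tests. These are worst-case statements, and the examples use atoms on widely separated scales.

Two questions remain open. We have not found the exact growth rates of $C_2(k)$ and $C_3(k)$. Also, the examples use $O(k)$ common atoms besides the $k$ differing ones. In terms of the total number $K$ of atoms, the best constant is therefore $2^{\Theta(K)}$ for every $d\ge2$, but we have not determined its base.

# Supplementary material

## S1. Technical details

### S1.1 Proof of Theorem 1

Processing atoms in order of increasing depth is the idea behind the reconstruction results cited in Section 1. Here we track the error that accumulates along the way. The first lemma is a version of the jump property in Laketa and Nagy (2022, Theorem 3).

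**Lemma S1.** *Let $F$ be carried by a finite set $\Sigma$, and let $x\in\Sigma$. There is an $F$-minimal half-space $H$ at $x$ with $\partial H\cap\Sigma=\{x\}$. Moreover, $D_F(y)\le D_F(x)-F\{x\}$ for all $y\in H^\circ$.*

*Proof.* Shrink a minimal half-space until $x$ is on its boundary. A small generic rotation about $x$ adds no point of $\Sigma$ and leaves no other point of $\Sigma$ on the boundary. For $y\in H^\circ$, the translate of $H$ with $y$ on its boundary lies in $H\setminus\{x\}$. ∎

Put $\Delta=F-G$ and $\epsilon=\max_S|D_F-D_G|$, and let $\Sigma$ be the support of $F+G$. Call $x\in S$ positive or negative according to the sign of $\Delta\{x\}$. Set $\pi(x)=D_F(x)$ for positive $x$ and $\pi(x)=D_G(x)$ for negative $x$.

Order $S$ by listing first the points with $|\Delta\{x\}|\le\epsilon$, and then the others by nondecreasing $\pi$. Let $P_x$ and $Q_x$ be the sums of $|\Delta\{y\}|$ over the positive and the negative points $y$ that precede $x$. We claim that
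$$\Delta\{x\}\le\epsilon+Q_x\quad\text{for positive }x,\qquad|\Delta\{x\}|\le\epsilon+P_x\quad\text{for negative }x.\tag{S.1}$$

By symmetry it suffices to treat a positive $x$ with $\Delta\{x\}>\epsilon$. Then $F\{x\}>\epsilon$. Take $H$ from Lemma S1. Every negative $y\in H$ satisfies
$$\pi(y)\le D_F(y)+\epsilon\le D_F(x)-F\{x\}+\epsilon<\pi(x),$$
so $y$ precedes $x$. By (2.1), $\epsilon\ge\Delta(H)\ge\Delta\{x\}-Q_x$. This proves (S.1).

Let $p_j$ be $\epsilon$ plus the positive mass among the first $j$ points, and define $q_j$ in the same way from the negative mass. Then $p_0=q_0=\epsilon$. By (S.1), each step leaves one of the two numbers unchanged and raises the other to at most their sum. Induction gives
$$\min(p_j,q_j)\le f_{j+1}\epsilon,\qquad\max(p_j,q_j)\le f_{j+2}\epsilon.$$
At $j=|S|\le k$, both numbers equal $\epsilon+\mathrm{TV}(F,G)$, and the theorem follows. ∎

### S1.2 Proof of Theorem 2

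Like Nagy's (2021) example, the construction uses the fact that depth depends only on minimal half-spaces. Lemma S2 lets us prescribe these half-spaces by adding common atoms. Lemma S3 then reduces the problem to sign patterns of vectors. Let $U$ be the closed unit ball.

**Lemma S2.** *Let $d,M\ge2$. Let the open half-spaces $B_i=\{y:g_i^{T}y>t_i\}$, $1\le i\le M$, cover $\mathbb R^d$, where the $g_i$ are pairwise non-parallel unit vectors and $|t_i|<1$. Write $i(y)=\min\{i:y\in B_i\}$.*

*For each $\eta\in(0,1/2)$ there is a measure $\nu$ with $2dM$ atoms, all outside $U$ and with masses in $[dM/2,dM]$, that has the following property. Let $\mu$ be a finitely supported measure of mass at most one. Let $H$ be $(\nu+\mu)$-minimal at $y$, with unit inner normal $v$, and suppose that $\partial H$ meets $U$. Then for some $i\le i(y)$,*
$$\|v-g_i\|<\eta\qquad\text{and}\qquad H\cap U\subset B_i.$$

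*Proof.* *Step 1: the atoms.* Choose $e_{i1},\dots,e_{id}\in g_i^\perp$ so that any $d$ of these $dM$ vectors are linearly independent unless they all have the same index $i$.

A generic choice works, because none of the determinants involved vanishes identically. Indeed, given indices $i_1,\dots,i_d$ with $i_1\ne i_d$, take the first vector in $g_{i_1}^\perp\setminus g_{i_d}^\perp$, and take each of the next $d-2$ independent of its predecessors. Their span is a hyperplane other than $g_{i_d}^\perp$, so the last vector can be taken outside it. The choice also makes $e_{i1},\dots,e_{i,d-1}$ a basis of $g_i^\perp$.

Put $c_{il}=t_ig_i$ for $l<d$ and $c_{id}=-2g_i$. For a large $R$, let $\nu$ give mass $w_i=dM+1-i$ to each point of the pair $c_{il}\pm Re_{il}$. The $d$ pairs with index $i$ form *block $i$*. For large $R$, the atoms are distinct and lie outside $U$.

*Step 2: masses of half-spaces.* Let $H=\{z:v^Tz\ge t\}$ with $\|v\|=1$ and $|t|\le1$. Since $|v^Tc_{il}-t|\le3$, the half-space contains exactly one point of the pair $(i,l)$ unless $|v^Te_{il}|\le3/R$. For large $R$, no unit vector satisfies this inequality for $d$ linearly independent vectors $e_{il}$. So either there are at most $d-1$ exceptional pairs, or the exceptional pairs are exactly one block.

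Say that $H$ has *type $i$* if it contains no atom of block $i$. Put $W=d\sum_iw_i$ and $W_0=W-d(dM+1)$. Then
$$\begin{aligned}\nu(H)&=W-dw_i=W_0+di&&\text{if $H$ has type }i,\\ \nu(H)&\ge W-(d-1)w_1=W_0+d(M+1)&&\text{if $H$ has no type.}\end{aligned}$$

For $j=i(y)$, the half-space $\{z:g_j^Tz\ge\min(1,g_j^Ty)\}$ contains $y$ and has type $j$. Its $(\nu+\mu)$-mass is at most $W_0+dj+1<W_0+d(j+1)$. Hence a minimal half-space at $y$ whose boundary meets $U$ has a type $i\le i(y)$.

*Step 3: half-spaces of type $i$.* If $H$ has type $i$, then $|v^Te_{il}|\le3/R$ for all $l$. For large $R$, this puts $v$ within $\eta$ of $g_i$ or of $-g_i$. The complement of $H$ is convex, so it contains $c_{id}=-2g_i$. Thus $v^Tg_i>-1/2$, which excludes $-g_i$.

The complement also contains the convex hull of the first $d-1$ pairs of block $i$. For large $R$, this hull contains the orthogonal projection of $U$ onto $\partial B_i$. If there were a point $z\in(H\cap U)\setminus B_i$, its projection would be $z+sg_i$ with $s\ge0$. This point would lie in $H$, since $v^Tg_i>0$, which is a contradiction. ∎

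Now fix nonzero vectors $u_1,\dots,u_k\in\mathbb R^d$, $d\ge2$, and nonzero numbers $\delta_1,\dots,\delta_k$ with sum zero. The *$j$-trace* of a vector $g$ is $\{i\le j:g^Tu_i>0\}$.

Let $\mathcal V_j$ be the set of nonzero $g$ such that $g^Tu_i\ne0$ for all $i\le j$ and the sum of $\delta_i$ over the $j$-trace of $g$ lies in $[-1,1]$. Put $\mathcal V_{j-1}^{\pm}=\{g\in\mathcal V_{j-1}:\pm g^Tu_j>0\}$. All these sets are open and invariant under positive scaling. We use two conditions.

- **(A1)** For each $1\le j\le k$, there is a $v_j\in\mathcal V_j$ with $v_j^Tu_j>0$.
- **(A2)** Each of these $v_j$ is a sum of at most three vectors of $\mathcal V_{j-1}^+$, and $-v_j$ is a sum of at most three vectors of $\mathcal V_{j-1}^-$.

**Lemma S3.** *Assume (A1). There are a set $S=\{x_1,\dots,x_k\}\subset U$ of $k$ points and a measure $\nu$ as in Lemma S2, with $M\le(2d+5)k+d+2$, such that the signed measure given by $\delta\{x_j\}=\delta_j$ has the following property. For every finitely supported $\mu$ of mass at most one and every $y\in S\cup U^c$,*
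$$|\delta(H)|\le1\quad\text{for every $(\nu+\mu)$-minimal half-space $H$ at }y.\tag{S.2}$$
*If (A2) also holds, then $S$ and $\nu$ can be chosen so that (S.2) holds for all $y\in\mathbb R^d$.*

*Proof.* Assume first that both conditions hold.

*Step 1: the half-spaces.* By openness, every vector of $\mathcal V^+_{j-1}$ is a sum of $d$ linearly independent vectors of that set. So by (A2), $v_j$ is interior to the convex cone generated by a set $\mathcal A_j\subset\mathcal V_{j-1}^+$ of at most $d+2$ vectors. Likewise, $-v_j$ is interior to the cone generated by a set $\mathcal B_j\subset\mathcal V_{j-1}^-$ of at most $d+2$ vectors.

Let $\mathcal B_0$ consist of $d+1$ vectors that positively span $\mathbb R^d$, and take $v_{k+1}\in\mathcal V_k$. All these requirements are open. After a small perturbation, we may therefore assume that all the listed vectors are pairwise non-parallel.

For a small $\theta>0$, set $x_j=\theta^{2j}u_j$ and list open half-spaces in the following order.

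- Stage $0$: $\{b^Ty>\theta\}$ for $b\in\mathcal B_0$.
- Stage $j$, for $1\le j\le k$: first $\{a^Ty>a^Tx_j\}$ for $a\in\mathcal A_j$, and then $\{b^Ty>\theta^{2j+1}\}$ for $b\in\{v_j\}\cup\mathcal B_j$.
- Stage $k+1$: $\{v_{k+1}^Ty>-\theta^{2k+1/2}\}$.

The set $\{v_j\}\cup\mathcal B_j$ positively spans $\mathbb R^d$. Hence the points left uncovered after stage $j\le k$ have norm $O(\theta^{2j+1})$. For small $\theta$, it follows that the list covers $\mathbb R^d$ and that stage $0$ covers $U^c$. Also, every boundary meets the interior of $U$, and the half-spaces of stage $0$ contain no point of $S$.

*Step 2: their intersections with $S$.* Let $B$ belong to stage $j\ge1$ and have normal $g$. Let $K$ be the set left uncovered by the half-spaces before $B$. It is a polytope whose points have norm $O(\theta^{2j-1})$. We claim that
$$|\delta(B)|\le1,\qquad g^Ts>g^Ty\quad\text{for all }s\in S\cap B\text{ and }y\in K\setminus\{s\}.\tag{S.3}$$
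There are three kinds of points $x_i$.

- If $i<j$, then $|g^Tx_i|$ is at least a positive constant times $\theta^{2j-2}$. This dominates both the threshold of $B$ and the values of $g^Ty$ on $K$. So $x_i\in B$ exactly when $g^Tu_i>0$, and then the strict inequality in (S.3) holds for $s=x_i$.
- If $i>j$, then $\|x_i\|=O(\theta^{2j+2})$, so $x_i\notin B$.
- If $i=j\le k$, then $x_j\in B$ exactly when $g=v_j$. In that case $a^T(y-x_j)\le0$ for all $a\in\mathcal A_j$ and $y\in K$. Since $v_j$ is interior to the cone of $\mathcal A_j$, we get $v_j^T(y-x_j)<0$ unless $y=x_j$.

Thus $S\cap B$ is indexed by the $j$-trace of $v_j\in\mathcal V_j$, or by the $(j-1)$-trace of a vector of $\mathcal V_{j-1}$. This proves (S.3).

*Step 3: minimal half-spaces.* Apply (S.3) to the finitely many vertices of each $K$. This gives an $\eta\in(0,1/2)$ such that $v^Ts\ge v^Ty$ for all $s\in S\cap B$, all $y\in K$ and all unit vectors $v$ within $\eta$ of $g/\|g\|$. Take $\nu$ from Lemma S2 for this $\eta$.

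Let $H$ be minimal at $y$. If $\partial H$ misses $U$, then $H$ contains all of $S$ or none of it, and $\delta(H)=0$. Otherwise Lemma S2 gives a half-space $B=B_i$ with $i\le i(y)$ and $S\cap H\subset B$. If $B$ belongs to stage $0$, then $S\cap H$ is empty. If not, then $y\in K$ because $i\le i(y)$, and the choice of $\eta$ gives $S\cap B\subset H$. So $\delta(H)=\delta(B)$, and (S.2) follows.

*Step 4: the case of (A1) alone.* Keep only stage $0$ and the half-spaces with normals $v_1,\dots,v_k$, and end the list with $\{v_{k+1}^Ty>-\theta^{1/2}\}$. This list again covers $\mathbb R^d$. Points $y\notin U$ are covered in stage $0$, so Step 3 applies to them.

The first half-space $B$ containing $x_j$ is the one with normal $v_j$. As before, $|\delta(B)|\le1$, and $v_j^Ts>v_j^Tx_j$ for all other $s\in S\cap B$. Let $H$ be minimal at $x_j$, with $\partial H$ meeting $U$. Then $x_j\in H\cap U\subset B_i$ forces $B_i=B$ in Lemma S2. For small $\eta$ we obtain $S\cap H=S\cap B$. ∎

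**Reduction of Theorem 2 to (A1) and (A2).** Given $\nu$ and $\delta$ from Lemma S3, let $\Lambda_0$ be the common mass of $\delta^+$ and $\delta^-$. Put $\kappa=1+\nu(\mathbb R^d)\le1+2d^2M^2$ and
$$F=\frac{\nu+\delta^+/\Lambda_0}{\kappa},\qquad G=\frac{\nu+\delta^-/\Lambda_0}{\kappa}.$$
Then $\mathrm{TV}(F,G)=1/\kappa$. By (2.1) and (S.2), $|D_F-D_G|\le1/(\kappa\Lambda_0)$ at all atoms under (A1), and everywhere under (A1) and (A2).

It remains to find vectors and weights with $\Lambda_0\ge\Lambda$. By Section 2, we may take $d=4$ in case (a) and $d=2$ in the other cases. The constant $C$ is then absolute.

**Case (a).** Put $\delta_j=(-1)^{j+1}f_{j+1}$ for $j<k$, and $\delta_k=(-1)^{k+1}f_{k-1}$. Let $A_j=\{j\}\cup\{j-1,j-3,\dots\}$, keeping only positive indices. The identity
$$\sum_{1\le i\le j,\ i\equiv j\ (\mathrm{mod}\ 2)}f_{i+1}=f_{j+2}-1$$
shows that $\sum_j\delta_j=0$, that $\Lambda_0=f_{k+1}-1$, and that $|\sum_{i\in A_j}\delta_i|\le1$ for all $j<k$.

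Let $u_i=(1,i,0,0)$ for odd $i$ and $u_i=(0,0,1,i)$ for even $i$. Fix $j$ and write $r=j-i$. For affine functions $p$ and $q$, let $[p,q]$ be the vector whose inner product with $u_i$ is $p(r)$ for even $r$ and $q(r)$ for odd $r$. Inspecting signs for $0\le r<k$ gives the following table.

| Vector | Sign at $u_j$ | $(j-1)$-trace |
|---|---|---|
| $a=[r+1,\ 5-2r]$ | $+$ | $A_{j-1}$ |
| $b=[3-r,\ 2r-3]$ | $+$ | $A_{j-2}$ |
| $c=[1-3r,\ -1]$ | $+$ | empty |
| $a'=[3r-4,\ (2-r)/k]$ | $-$ | $A_{j-1}$ |
| $c'=[-1,\ -1+(r-2)/k]$ | $-$ | empty |

Hence $a,b,c\in\mathcal V^+_{j-1}$ and $a',c'\in\mathcal V_{j-1}^-$.

For $j<k$, take $v_j=a+b+c=[5-3r,\ 1]$. Its $j$-trace is $A_j$, and $-v_j=a'+c'$.

For $j=k$, take $v_k=a+b=[4,\ 2]$. Its $k$-trace is $\{1,\dots,k\}$, which has sum zero. The vector $-v_k$ has empty trace, so it belongs to $\mathcal V_{k-1}^-$. Thus (A1) and (A2) hold.

**Case (b).** Use the same weights, with $u_i=(-1)^{i+1}(1,i)$. For $j<k$, take $v_j=(-1)^{j+1}(1-2j,\,2)$. Then $v_j^Tu_i=(-1)^r(1-2r)$, so the $j$-trace is $A_j$. Take $v_k=-v_{k-1}$. Then $v_k^Tu_k=3$, and the $k$-trace is the complement of $A_{k-1}$. Thus (A1) holds.

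**Case (c).** We use vectors $u_i=(1,s_i)$ and call $s_i$ the position of the weight $\delta_i$. The trace of $g_t=(t,-1)$ consists of the points to the left of $t$, and that of $-g_t$ of the points to its right.

Begin with $s_i=i$ and $\delta_i=(-1)^{i+1}$ for $i\le4$. For $j\le4$, the vector $v_j=(1,0)$ lies in $\mathcal V_j\cap\mathcal V_{j-1}^+$, and $-v_j\in\mathcal V_{j-1}^-$.

Say that the points chosen so far are *in state $h$* if their weights sum to zero and there are unoccupied positions $t_0<\dots<t_4$ to the left of which the total weights are $0,h,0,h,0$. The first four points are in state $1$.

In state $h$, we may append a weight $-h$ and then a weight $h$, at any positions to the left of $t_0$. To check (A1) and (A2):

- For the first point, take $v_j=g_{t_1}$. Its $j$-trace has sum zero, and it is a convex combination of $g_{t_0},g_{t_2}\in\mathcal V_{j-1}^+$.
- For the second point, take $v_j=g_{t_2}$. Its $j$-trace has sum zero. It is a convex combination of $g_{t_1}$ and $g_{t_3}$, whose $(j-1)$-traces now have sum $h-h=0$.
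- For both points, $-v_j$ is a convex combination of $-g_{t_0},-g_{t_4}\in\mathcal V_{j-1}^-$.

Afterwards the points are again in state $h$, with the same $t_0,\dots,t_4$. Append four such pairs to the left of all older points, so that the new weights read $h,h,-h,-h,h,h,-h,-h$ from left to right. The result is in state $2h$.

After $\ell=\lfloor(k-4)/8\rfloor$ rounds, we have used at most $k$ points, and
$$\Lambda_0=2+4(2^\ell-1)\ge2^{\ell+1}\ge2^{(k-3)/8}.$$

The final assertion of Theorem 2 follows from cases (a) and (b) together with Theorem 1. ∎

### S1.3 Proof of Theorem 3

Put $\epsilon=\|\mathrm{DDD}\|_\infty$.

**(i)** Use the notation of Section S1.1, but now list first the points with $|\Delta\{x\}|\le2\epsilon$. We claim that
$$\Delta\{x\}\le3\epsilon+P_x\quad\text{for every positive }x.\tag{S.4}$$
We may assume $\Delta\{x\}>2\epsilon$. Take $H$ from Lemma S1.

Fix a finite family of open half-planes such that, for every set $T$ of atoms of $G$, the complement of the convex hull of $T$ is a union of members of the family. For $y\in H^\circ$, let $T$ be the set of atoms of $G$ outside a $G$-minimal half-plane at $y$. Some member $O$ of the family contains $y$ and misses $T$. Then $G(O)\le D_G(y)$ and $F(O)\ge D_F(y)$, so $\Delta(O)\ge-\epsilon$. For every $z\in O$,
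$$D_F(z)\le G(O)+\epsilon\le D_F(y)+2\epsilon\le D_F(x)-F\{x\}+2\epsilon<D_F(x).$$
Hence $x\notin O$, and every positive point of $O$ precedes $x$.

Finitely many such half-planes cover $H^\circ$. The complement of their union is a polyhedron that contains $x$ and misses $H^\circ$. So on this polyhedron, $x$ maximizes the linear functional given by the inner normal of $H$. By linear programming duality and Carathéodory's theorem, this normal is a nonnegative combination of the inner normals of two of the half-planes, $O$ and $O'$, possibly equal, whose boundaries pass through $x$.

It follows that $O\cap O'\subset H^\circ\subset O\cup O'$. Therefore $\mathbf 1_O+\mathbf 1_{O'}-\mathbf 1_{H^\circ}$ is the indicator of a set $E\subset O\cup O'$, and
$$\Delta\{x\}=\Delta(H)-\Delta(H^\circ)\le\epsilon-\Delta(O)-\Delta(O')+\Delta(E)\le3\epsilon+P_x.$$
This proves (S.4).

By (S.4), each positive point at most doubles the sum of $3\epsilon$ and the positive mass so far. Exchanging $F$ and $G$ if necessary, there are at most $k/2$ positive points. Hence $3\epsilon+\mathrm{TV}(F,G)\le3\epsilon\,2^{k/2}$.

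**(ii)** We show that, for $x\in\Sigma$,
$$\liminf_{y\to x}D_F(y)=D_F(x)-F\{x\}.\tag{S.5}$$
Lemma S1 gives the inequality "$\le$". For the converse, take $y_l\to x$ and minimal half-spaces $H_l$ at $y_l$ with $y_l\in\partial H_l$. Along a subsequence they converge to a half-space $H$ with $x\in\partial H$, and eventually $F(H_l)\ge F(H^\circ)$.

The points of $\Sigma\cap\partial H$ are affinely independent. A suitable small tilt of $H$ about $x$ therefore removes all of them except $x$. Thus $D_F(x)\le F(H^\circ)+F\{x\}$, which proves (S.5).

Applying (S.5) to $F$ and to $G$ gives $|\Delta\{x\}|\le2\epsilon$ for each $x\in S$. So $\mathrm{TV}(F,G)\le k\epsilon$. ∎

### S1.4 Proof of Theorem 4

Let $\Sigma$ be the support of $F_0$. Let $Z$ be the centered Gaussian signed measure on $\Sigma$ with $\operatorname{cov}(Z(A),Z(B))=F_0(A\cap B)-F_0(A)F_0(B)$.

In the one-sample problem, put $W_n=\sqrt n(\hat F_n-F_0)$ and $\sigma=1$. In the two-sample problem, put $W_n=\sqrt{n+m}(\hat G_m-\hat F_n)$ and $\sigma=\{\lambda(1-\lambda)\}^{-1/2}$. Under (4.1), the multinomial central limit theorem gives $W_n\Rightarrow\sigma Z+\gamma\zeta$.

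The version of $W_n$ used for calibration converges in distribution to $\sigma Z$. For the pooled bootstrap and for permutations, this convergence holds conditionally on the data, in probability. Under the null this is the central limit theorem for these two schemes (van der Vaart and Wellner, 1996, Section 3.7), and it carries over to (4.1) by contiguity.

**(i)** Write $\|z\|_{\mathcal H}=\sup_H|z(H)|$, the supremum being over closed half-spaces. These form a Vapnik–Chervonenkis class. The entropy bound for Gaussian processes therefore gives $E\|Z\|_{\mathcal H}\le L$, where $L$ depends only on $d$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

By (2.1), $|D_P-D_Q|\le\|P-Q\|_{\mathcal H}$ for all distributions $P$ and $Q$ on $\Sigma$. By Markov's inequality, the critical value is then at most $2\sigma L/\alpha$ with probability tending to one.

Theorem 1 and the triangle inequality give $T^{\rm KS}\ge\gamma/f_{k+1}-R_n$, where $R_n$ is the rescaled sum of the $\|\cdot\|_{\mathcal H}$-errors of the empirical distributions. The variable $R_n$ converges in distribution to a limit with mean at most $2\sigma L$. A second use of Markov's inequality yields
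$$\limsup(1-\beta_n)\le\frac{4\sigma Lf_{k+1}}{\alpha\gamma}.$$

**(ii)** Take $S$, $\nu$, $\delta$ and $\Lambda_0$ from the proof of Theorem 2, again with $d=2$ or $d=4$. Let $\Sigma$ consist of $S$ and the atoms of $\nu$. Choose a measure $\mu$ on $\Sigma$, positive at each point and of mass less than one, such that distinct subsets of $\Sigma$ have distinct $(\nu+\mu)$-masses. A generic $\mu$ will do. Let $F_0$ be $\nu+\mu$ normalized, and let $\zeta=\delta/\Lambda_0$.

*Step 1: the limit laws.* All $F_0$-minimal half-spaces at $y$ meet $\Sigma$ in the same set $A(y)$. Since $\Sigma$ has finitely many subsets, every distribution $P$ on $\Sigma$ close enough to $F_0$ satisfies $D_P(y)=P(A(y))$ for all $y$. Define a seminorm by
$$N(z)=\max_y|z(A(y))|\quad\text{for KS},\qquad N(z)^2=\sum_{y\in\Sigma}F_0\{y\}\,z(A(y))^2\quad\text{for CvM}.$$
In case (b), the maximum is over $y\in\Sigma$. By (S.2), $N(\zeta)\le1/\Lambda$.

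All the empirical and resampled distributions converge to $F_0$ in probability. Hence $T^{\rm KS}$, or the square root of $T^{\rm CvM}$, converges in distribution to $N(\sigma Z+\gamma\zeta)$, and its calibration version converges to $\sigma N(Z)$.

*Step 2: the critical value.* A point $y_0\in\Sigma$ of largest norm is an atom of $\nu$ and a vertex of the convex hull of $\Sigma$. So $A(y_0)=\{y_0\}$. The bounds on the masses in Lemma S2 show that $p=F_0\{y_0\}$ lies in $[1/(5dM),1/2]$. Both seminorms satisfy $N(Z)\ge\sqrt p\,|Z\{y_0\}|$.

Thus $N(Z)$ is a nonzero seminorm of a Gaussian vector, and its distribution function is continuous and strictly increasing on $[0,\infty)$. Let $c$ be its $(1-\alpha)$-quantile. The critical values converge in probability to $\sigma c$, and the limiting size is $\alpha$. Moreover,
$$c\ge\Phi^{-1}(1-\alpha/2)\,p\sqrt{1-p},$$
where $\Phi$ is the standard normal distribution function. So $c$ is at least a positive multiple of $1/k$, the multiple depending only on $\alpha$.

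*Step 3: the power.* Write $Z$ as a linear image of a standard normal vector in $\mathbb R^q$, where $q=|\Sigma|\le Ck$. The normal density decreases along rays, so a change of variables gives
$$P\{N(Z)\le sc\}\ge s^qP\{N(Z)\le c\}=s^q(1-\alpha),\qquad0<s\le1.$$
If $\gamma<c\Lambda$, take $s=1-\gamma/(c\Lambda)$. Since $\sigma\ge1$,
$$\limsup\beta_n\le P\{N(Z)\ge c-\gamma/\Lambda\}\le1-s^q(1-\alpha)\le\alpha+\frac{q\gamma}{c\Lambda}.$$
If $\gamma\ge c\Lambda$, the last bound is trivial. Finally $q/c\le C_2k^2$, which completes the proof. ∎
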